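# A Short Proof of the Asymptotic Properties of Maximum Likelihood Estimators under Progressive Type-I Interval Censoring Schemes with Competing Risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Das, Roy and Pradhan (2024) base their reliability acceptance sampling plans on the consistency and asymptotic normality of maximum likelihood estimators under progressive Type-I interval censoring with competing risks. We give a short, self-contained proof of their theorem. One exact identity for the score yields the existence of a consistent root, its rate of convergence and its linear approximation. The normal limit then follows by conditioning at each inspection. The proof uses only first derivatives and a weaker rank condition than the original. We also settle the sense in which the theorem applies to the global maximizer, and verify the required conditions for the Weibull–gamma frailty model with three or more inspections.

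## 1. Introduction

A decision to accept a manufactured lot often rests on a life test in which the units are examined only at scheduled times. If some working units are also withdrawn at these times, the test follows a progressive Type-I interval censoring (henceforth, PIC-I) scheme (Aggarwala, 2001). Sample sizes and acceptance limits for such tests are computed from a normal approximation to the maximum likelihood estimator (henceforth, MLE). This approximation needs its own justification, because the number of units at risk in each interval depends on the earlier outcomes.

Budhiraja et al. (2017) proved consistency and asymptotic normality of the MLEs under PIC-I schemes, and Budhiraja and Pradhan (2020) treated random removals. Das et al. (2024, Theorem 2) gave the result for possibly dependent competing risks. Their argument uses six lemmas, which include the information identity for the Hessian and bounds on the third derivatives of the interval probabilities and of the log-likelihood. It continues with laws of large numbers for the score and the Hessian. For normality, it refers to the steps of Lehmann and Casella (1998, Chapter 6, Theorem 5.1), a theorem on independent and identically distributed (henceforth, i.i.d.) observations.

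For a single multinomial sample, it has long been known that first derivatives suffice. See Birch (1964), Rao (1973, Section 5e) and the exposition of Cox (1984). These results do not apply directly here, since the PIC-I counts are in general multinomial only conditionally, one interval at a time. For a counting process approach to discrete life history data, see Sengupta and Jammalamadaka (1993).

In this article, we center the counts and factor the difference of the interval probabilities. This gives the identity (C.1) below, which has no remainder term. Its inner product with the estimation error proves consistency, and solving it for that error proves normality. The ingredients are classical. Linearizing the probabilities in the likelihood equations follows Rao's multinomial argument, which is the closest to ours. Locating a root by the sign of an inner product is familiar from Aitchison and Silvey (1958). Dividing by conditional characteristic functions is the device of Wald (1944), and it also underlies the principle of conditioning (Jakubowski, 1986). None of the theorems of these authors is assumed.

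The gain is threefold. First, the proof needs no Hessian, no higher derivatives, no expansion of the log-likelihood and no separate argument for the consistency of a root. Second, it includes the limit law of the score, without appeal to a martingale or random-index central limit theorem. Third, its weaker hypotheses cover the frailty model of Das et al. (2024), for which the original rank condition fails.

Section 2 describes the model and states the results. Section 3 deals with the frailty model, and Section 4 concludes. The complete proof of the main theorem occupies Appendices A–C. Appendices D and E prove two supplements.

## 2. General Framework

We fix the notation in §2.1 and state the asymptotic results in §2.2.

### 2.1. Model and Likelihood Function

A unit has lifetime $T>0$ and cause of failure $C\in\{1,\dots,J\}$. For $\theta\in\Theta\subseteq\mathbb R^s$, write $G(j,t\mid\theta)=P(C=j,T\le t)$ and $\overline F_T(t\mid\theta)=1-F_T(t\mid\theta)=P(T>t)$. The causes may be dependent.

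Let $L_0=0$. The inspection times $0<L_1<\dots<L_M$ and the withdrawal proportions $p_1,\dots,p_{M-1}\in[0,1)$, $p_M=1$, stay fixed as the number $n$ of units grows. For $1\le i\le M$ and $1\le j\le J$, put

$$
q_{ij}(\theta)=\frac{G(j,L_i\mid\theta)-G(j,L_{i-1}\mid\theta)}{\overline F_T(L_{i-1}\mid\theta)},\qquad q_i=\sum_{j=1}^Jq_{ij},\qquad q_{i0}=1-q_i .
$$

We thus regard survival as outcome $j=0$. From now on, sums run over $1\le i\le M$ and $0\le j\le J$ unless other limits are shown.

Of the $N_i$ units entering $(L_{i-1},L_i]$, let $D_{ij}$ fail from cause $j$ and let $D_{i0}$ survive. Then $R_i=\lfloor p_iD_{i0}\rfloor$ survivors are withdrawn, without regard to their future outcomes, so that

$$
N_1=n,\qquad N_{i+1}=D_{i0}-\lfloor p_iD_{i0}\rfloor. \tag{1}
$$

Let $\mathcal F_i$ be the $\sigma$-field generated by the counts up to $L_i$, with $\mathcal F_0$ trivial. For i.i.d. units, the sampling model is

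$$
(D_{i0},\dots,D_{iJ})\mid\mathcal F_{i-1}\ \sim\ \text{multinomial}(N_i;\,q_{i0},\dots,q_{iJ}). \tag{2}
$$

The log-likelihood, up to a term free of $\theta$, and the score are

$$
l(\theta)=\sum_{i,j}D_{ij}\log q_{ij}(\theta),\qquad U(\theta)=\nabla l(\theta)=\sum_{i,j}D_{ij}\,a_{ij}(\theta),
$$

where $a_{ij}=\nabla q_{ij}/q_{ij}$. Differentiating $\sum_jq_{ij}=1$ gives

$$
\sum_j q_{ij}(\theta)\,a_{ij}(\theta)=0\qquad\text{for each } i. \tag{3}
$$

### 2.2. Asymptotic Properties of MLEs

All probabilities are taken under the true value $\theta^0$, and $q_{ij}^0=q_{ij}(\theta^0)$. The hypotheses of Das et al. (2024) are the following.

***Regularity Conditions***

- **I–III.** The pairs $(T,C)$ of the units are i.i.d., with a lifetime density and sub-densities, and $J$ is finite.
- **IV.** The supports of these densities do not vary with $\theta$.
- **V.** The point $\theta^0$ belongs to an open set $\Theta_0\subseteq\Theta$.
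- **VI.** On $\Theta_0$, the functions $F_T(t\mid\cdot)$ and $G(j,t\mid\cdot)$ have bounded partial derivatives of orders one to three.
- **VII.** (a) All $q_{ij}$ and $q_i$ lie in $(0,1)$. (b) The matrix $(\nabla q_1,\dots,\nabla q_M)$ has rank $s$.

Condition VI is stated there for almost all $t$. As in their proof, these values of $t$ are understood to include the inspection times. Apart from the model (1)–(2), we use only two consequences of the conditions.

- **(A1)** Each $q_{ij}$ is positive and continuously differentiable on an open ball in $\Theta$ centered at $\theta^0$.
- **(A2)** The vectors $\nabla q_{ij}(\theta^0)$, $1\le i\le M$, $0\le j\le J$, span $\mathbb R^s$.

Here (A1) follows from V, VI and VII(a), while (A2) follows from VII(b) because $\nabla q_{i0}=-\nabla q_i$. Define

$$
e_{ij}=D_{ij}-N_iq_{ij}^0,\qquad b_i=\prod_{k=1}^{i-1}(1-p_k)\,q_{k0}^0>0,\qquad V_i=\sum_j\frac{\nabla q_{ij}(\theta^0)\,\nabla q_{ij}(\theta^0)^T}{q_{ij}^0}.
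$$

**Lemma 1.** *For all $i$ and $j$, we have $e_{ij}=O_P(\sqrt n)$ and $N_i/n\xrightarrow{P}b_i$.*

*Proof.* See Appendix A.

The next result recovers the information matrix of Das et al. (2024, Theorem 1) together with the limit law of the score. As in their article, $\zeta$ denotes the design.

**Theorem 1.** *Under (A1) and (A2), the score $U(\theta^0)$ has mean zero, and its covariance matrix, the Fisher information, is*

$$
I(\theta^0\mid\zeta)=\sum_iE[N_i]\,V_i .
$$

*Moreover, $I(\theta^0\mid\zeta)/n$ converges to the positive definite matrix $I^1=\sum_ib_iV_i$, and*

$$
U(\theta^0)/\sqrt n\xrightarrow{d}N_s(0,I^1).
$$

*Proof.* See Appendix B.

We come to the main theorem. The result of Lehmann and Casella on which Das et al. (2024) rely concerns suitably chosen roots of the likelihood equations. Our statement covers all roots near $\theta^0$, as well as the maximizer near $\theta^0$.

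**Theorem 2.** *Assume the regularity conditions I–VII, or merely (A1) and (A2). There is a closed ball $B\subset\Theta$ of fixed positive radius, centered at $\theta^0$, with the following property. Suppose that, with probability tending to one, $\widehat\theta$ is a maximizer of $l$ over $B$ or a root of $U$ in $B$. Then*

*(I) $\widehat\theta\xrightarrow{P}\theta^0$, and $U(\widehat\theta)=0$ with probability tending to one;*

*(II) $\sqrt n(\widehat\theta-\theta^0)\xrightarrow{d}N_s\big(0,(I^1)^{-1}\big)$. Equivalently, $I(\theta^0\mid\zeta)^{1/2}(\widehat\theta-\theta^0)$ has a standard normal limit.*

*Proof.* See Appendix C.

A maximizer over $B$ exists by continuity, so a consistent sequence of roots exists. Every consistent sequence of roots lies in $B$ with probability tending to one, and hence satisfies (II). Measurability causes no difficulty, since the data take finitely many values for each $n$.

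For the maximizer over all of $\Theta$, an identifiability assumption is unavoidable.

**Example 1.** Take $J=M=1$, $L_1=1$, $\Theta=\Theta_0=\{\theta:1<|\theta|<2\}$ and $\overline F_T(t\mid\theta)=\exp(-\theta^2t^{3+\theta})$. Conditions I–VII hold, and distinct parameters give distinct lifetime distributions. However, $q_1=1-e^{-\theta^2}$, so the observed counts have the same law under $\theta$ and $-\theta$. No estimator is consistent at both points.

Thus the local reading of the theorem is the one that I–VII can support. The usual remedy is the strong identifiability condition of Birch (1964) and Rao (1973). With $Q(\theta)$ denoting the array of all $q_{ij}(\theta)$, it reads as follows.

- **(A3)** If $\theta_k\in\Theta$ and $Q(\theta_k)\to Q(\theta^0)$, then $\theta_k\to\theta^0$.

**Corollary 1.** *Under (A1)–(A3), with probability tending to one, $l$ attains its maximum over $\Theta$ and every maximizer lies in $B$. Hence (I) and (II) hold for the global MLE.*

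*Proof.* See Appendix D.

## 3. Frailty Model

Das et al. (2024) apply their theorem to Weibull risks with scales $\eta_1,\dots,\eta_J$, a common shape $\gamma$ and a shared gamma frailty of variance $\nu$. All parameters range over $(0,\infty)$. Writing $\lambda=\sum_{j=1}^J\eta_j^{-\gamma}$ and $w_j=\eta_j^{-\gamma}/\lambda$, the model is

$$
\overline F_T(t\mid\theta)=(1+\nu\lambda t^\gamma)^{-1/\nu},\qquad G(j,t\mid\theta)=w_jF_T(t\mid\theta).
$$

The independent model omits $\nu$ and has $\overline F_T(t\mid\theta)=\exp(-\lambda t^\gamma)$.

The total failure probabilities $q_i$ depend on $\theta$ only through $(\lambda,\gamma,\nu)$. The matrix in VII(b) therefore has rank at most $3$, whereas $s=J+2$. In the independent model its rank is at most $2$, whereas $s=J+1$. So VII(b) fails in both models whenever $J\ge2$. Condition (A2) also uses the cause-specific probabilities, and this removes the obstacle.

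**Proposition 1.** *Conditions (A1)–(A3) hold at every parameter value in the frailty model if $M\ge3$, and in the independent model if $M\ge2$. In these cases the global MLE is consistent and asymptotically normal.*

*Proof.* See Appendix E.

## 4. Conclusion

We have derived the consistency and asymptotic normality of the MLEs under PIC-I schemes with competing risks from one identity for the score and an elementary conditioning argument. The hypotheses are weaker than those of Das et al. (2024), and they hold in the models used for their sampling plans.

The withdrawal rule enters the proof only through the limits of $N_i/n$. The same proof therefore applies to any rule that depends neither on $\theta$ nor on future outcomes, provided these ratios converge in probability to positive constants. We have not treated boundary parameters, such as $\nu=0$ within the frailty family, or designs in which $M$ grows with $n$.

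## References

Aggarwala, R. (2001). Progressive interval censoring: some mathematical results with applications to inference. *Communications in Statistics – Theory and Methods*, 30:1921–1935.

Aitchison, J. and Silvey, S. D. (1958). Maximum-likelihood estimation of parameters subject to restraints. *Annals of Mathematical Statistics*, 29:813–828.

Birch, M. W. (1964). A new proof of the Pearson–Fisher theorem. *Annals of Mathematical Statistics*, 35:817–824.

Budhiraja, S. and Pradhan, B. (2020). Point and interval estimation under progressive type-I interval censoring with random removal. *Statistical Papers*, 61:445–477.

Budhiraja, S., Pradhan, B., and Sengupta, D. (2017). Maximum likelihood estimators under progressive Type-I interval censoring. *Statistics and Probability Letters*, 123:202–209.

Cox, C. (1984). An elementary introduction to maximum likelihood estimation for multinomial models: Birch's theorem and the delta method. *The American Statistician*, 38:283–287.

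Das, R., Roy, S., and Pradhan, B. (2024). Reliability acceptance sampling plans under progressive Type-I interval censoring schemes in presence of dependent competing risks. arXiv:2411.01324.

Jakubowski, A. (1986). Principle of conditioning in limit theorems for sums of random variables. *Annals of Probability*, 14:902–915.

Lehmann, E. L. and Casella, G. (1998). *Theory of Point Estimation*, 2nd edition. Springer, New York.

Rao, C. R. (1973). *Linear Statistical Inference and Its Applications*, 2nd edition. Wiley, New York.

Sengupta, D. and Jammalamadaka, S. R. (1993). Inference from discrete life history data: a counting process approach. *Scandinavian Journal of Statistics*, 20:51–61.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wald, A. (1944). On cumulative sums of random variables. *Annals of Mathematical Statistics*, 15:283–296.

## Appendix A. Proof of Lemma 1

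By (2), $E[e_{ij}^2]=E[N_i]\,q_{ij}^0(1-q_{ij}^0)\le n$, so $e_{ij}=O_P(\sqrt n)$. By (1), $N_{i+1}$ differs from $(1-p_i)(N_iq_{i0}^0+e_{i0})$ by less than $1$. Dividing by $n$ and using induction from $N_1/n=1=b_1$ gives $N_i/n\xrightarrow{P}b_i$. ∎

## Appendix B. Proof of Theorem 1

Let $Y_i$ equal $a_{ij}(\theta^0)$ with probability $q_{ij}^0$, for $j=0,\dots,J$. It has mean zero by (3), and covariance matrix $V_i$. Write $U(\theta^0)=\sum_iS_i$, where $S_i=\sum_jD_{ij}a_{ij}(\theta^0)$. By (2), given $\mathcal F_{i-1}$, the vector $S_i$ is distributed as a sum of $N_i$ independent copies of $Y_i$.

In particular $E[S_i\mid\mathcal F_{i-1}]=0$. The $S_i$ are therefore centered and uncorrelated, with covariance matrices $E[N_i]V_i$, which proves the formula for $I(\theta^0\mid\zeta)$. Since $0\le N_i/n\le1$, Lemma 1 gives $E[N_i]/n\to b_i$, and so $I(\theta^0\mid\zeta)/n\to I^1$. For $x\ne0$, (A2) gives

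$$
x^TI^1x=\sum_{i,j}b_i\,\frac{\{x^T\nabla q_{ij}(\theta^0)\}^2}{q_{ij}^0}>0 .
$$

Now fix $t\in\mathbb R^s$ and let $\iota=\sqrt{-1}$. For large $n$,

$$
E\,e^{\iota t^TY_i/\sqrt n}=1-\frac{t^TV_it}{2n}+o\!\left(\frac1n\right)=e^{-c_{in}/n},
$$

with complex constants $c_{in}\to t^TV_it/2$. Hence $\exp(\iota t^TS_i/\sqrt n+c_{in}N_i/n)$ is $\mathcal F_i$-measurable and has conditional mean $1$ given $\mathcal F_{i-1}$. Multiplying over $i$ and conditioning successively, we obtain

$$
E\big[e^{\iota t^TU(\theta^0)/\sqrt n}\,e^{\Delta_n}\big]=1,\qquad \Delta_n=\sum_ic_{in}\frac{N_i}{n}.
$$

The variables $\Delta_n$ are uniformly bounded, and $\Delta_n\xrightarrow{P}\Delta=t^TI^1t/2$ by Lemma 1. Thus

$$
\big|e^{\Delta}\,E\,e^{\iota t^TU(\theta^0)/\sqrt n}-1\big|\le E\big|e^{\Delta}-e^{\Delta_n}\big|\to0 .
$$

The characteristic function of $U(\theta^0)/\sqrt n$ therefore tends to $e^{-t^TI^1t/2}$, that of $N_s(0,I^1)$. ∎

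## Appendix C. Proof of Theorem 2

For $\theta$ in the ball of (A1), we have

$$
q_{ij}(\theta)-q_{ij}^0=m_{ij}(\theta)^T(\theta-\theta^0),\qquad m_{ij}(\theta)=\int_0^1\nabla q_{ij}\big(\theta^0+u(\theta-\theta^0)\big)\,du .
$$

By (3), $U(\theta)=\sum_{i,j}\{D_{ij}-N_iq_{ij}(\theta)\}\,a_{ij}(\theta)$. The term in braces equals $e_{ij}-N_im_{ij}(\theta)^T(\theta-\theta^0)$. This gives the exact identity

$$
U(\theta)=W_n(\theta)-nH_n(\theta)(\theta-\theta^0), \tag{C.1}
$$

where

$$
W_n(\theta)=\sum_{i,j}e_{ij}\,a_{ij}(\theta),\qquad H_n(\theta)=\sum_{i,j}\frac{N_i}{n}\,a_{ij}(\theta)\,m_{ij}(\theta)^T .
$$

The matrix $H_n(\theta)$ is a fixed continuous function of $(N_1/n,\dots,N_M/n,\theta)$, whose value at $(b_1,\dots,b_M,\theta^0)$ is the positive definite matrix $I^1$. By Lemma 1, we can thus choose $c>0$ and a small closed ball $B$ about $\theta^0$ such that, with probability tending to one,

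$$
x^TH_n(\theta)x\ge c|x|^2\qquad\text{for all }\theta\in B,\ x\in\mathbb R^s. \tag{C.2}
$$

The $a_{ij}$ are bounded on $B$, so Lemma 1 also gives $\sup_B|W_n|=O_P(\sqrt n)$.

**Proof of part (I).** Work on the event, of probability tending to one, on which (C.2) holds and $\widehat\theta$ is a maximizer over $B$ or a root in $B$. Put $h=\widehat\theta-\theta^0$. Then $h^TU(\widehat\theta)\ge0$. This is trivial for a root. For a maximizer, it holds because $u\mapsto l(\theta^0+uh)$ attains its maximum over $[0,1]$ at $u=1$. By (C.1) and (C.2),

$$
nc|h|^2\le n\,h^TH_n(\widehat\theta)h\le h^TW_n(\widehat\theta)\le|h|\sup_B|W_n| .
$$

Hence $h=O_P(n^{-1/2})$. In particular, with probability tending to one $\widehat\theta$ is interior to $B$, and then $U(\widehat\theta)=0$ in either case.

**Proof of part (II).** By part (I), (C.1) and (C.2), with probability tending to one,

$$
\sqrt n(\widehat\theta-\theta^0)=H_n(\widehat\theta)^{-1}\,W_n(\widehat\theta)/\sqrt n .
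$$

Lemma 1, part (I) and continuity give $H_n(\widehat\theta)\xrightarrow{P}I^1$. Since $U(\theta^0)=W_n(\theta^0)$, they also give

$$
W_n(\widehat\theta)-U(\theta^0)=\sum_{i,j}e_{ij}\{a_{ij}(\widehat\theta)-a_{ij}(\theta^0)\}=o_P(\sqrt n).
$$

Theorem 1 and Slutsky's lemma now yield the limit $N_s(0,(I^1)^{-1})$. The equivalent form follows from $I(\theta^0\mid\zeta)/n\to I^1$. ∎

## Appendix D. Proof of Corollary 1

We use the standard Hellinger bound for a log-likelihood ratio (compare van der Vaart, 1998, Lemma 5.35). Put $r_{ij}=\{q_{ij}(\theta)/q_{ij}^0\}^{1/2}$. These ratios are bounded uniformly over $\Theta$, and $\sum_jq_{ij}^0r_{ij}^2=\sum_jq_{ij}^0=1$. From $\log r\le r-1$, with the convention $0\log0=0$, we get

$$
l(\theta)-l(\theta^0)\le2\sum_{i,j}D_{ij}(r_{ij}-1)=2\sum_{i,j}e_{ij}(r_{ij}-1)-\sum_{i,j}N_iq_{ij}^0(r_{ij}-1)^2 .
$$

By (A3), there is $\kappa>0$ such that $\sum_{i,j}q_{ij}^0(r_{ij}-1)^2\ge\kappa$ on $\Theta\setminus B$. Therefore

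$$
\sup_{\theta\in\Theta\setminus B}\{l(\theta)-l(\theta^0)\}\le O_P(\sqrt n)-\kappa\min_iN_i .
$$

By Lemma 1, the right side is negative with probability tending to one. On that event, the maximizers over $\Theta$ are exactly the maximizers over $B$. ∎

## Appendix E. Proof of Proposition 1

Condition (A1) is clear from the formulas of Section 3. We construct a continuously differentiable map $\Psi$ on an open neighborhood $O$ of $Q(\theta^0)$ such that $\Psi(Q(\theta))=\theta$ for every $\theta\in\Theta$ with $Q(\theta)\in O$. The chain rule then gives (A2), and the continuity of $\Psi$ gives (A3).

The quantities

$$
w_j=\frac{q_{1j}}{1-q_{10}},\qquad x_i=-\log\overline F_T(L_i\mid\theta)=-\sum_{k=1}^i\log q_{k0}
$$

are smooth functions of $Q$, and $0<x_1<\dots<x_M$. Since $\eta_j=(\lambda w_j)^{-1/\gamma}$, it remains to recover $\lambda$, $\gamma$ and, if present, $\nu$ smoothly from the $x_i$. In the independent model, the linear equations $\log x_i=\log\lambda+\gamma\log L_i$, $i=1,2$, do this.

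In the frailty model, let $x=(x_1,x_2,x_3)$ and set $y_i=\log(e^{vx_i}-1)$ for $v>0$, so that $y_1<y_2<y_3$. At $v=\nu$,

$$
y_i=\log(\nu\lambda)+\gamma\log L_i . \tag{E.1}
$$

Hence $v=\nu$ solves

$$
f(v,x):=\log\frac{y_3-y_2}{y_2-y_1}=\log\frac{\log(L_3/L_2)}{\log(L_2/L_1)}. \tag{E.2}
$$

Differentiation gives $v\,\partial y_i/\partial v=K(y_i)$, where $K(y)=(1+e^{-y})\log(1+e^y)$. The derivative $K'(y)=1-e^{-y}\log(1+e^y)$ is strictly increasing, because $\log(1+z)/z$ is strictly decreasing for $z>0$. Thus $K$ is strictly convex, and

$$
v\,\frac{\partial f}{\partial v}=\frac{K(y_3)-K(y_2)}{y_3-y_2}-\frac{K(y_2)-K(y_1)}{y_2-y_1}>0 .
$$

So (E.2) has at most one solution $v>0$ for each $x$. By the implicit function theorem, this solution exists and is a smooth function of $x$ near the true value. This recovers $\nu$, and (E.1) with $i=1,2$ then recovers $\gamma$ and $\lambda$. ∎
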